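# A Short Proof of the Generalization Bound for Two Layer Convolutional Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer can improve the generalization of a linear classifier without changing the set of functions it represents. Wu, Póczos and Singh (2019) proved this on a one-pixel classification task, using a closed form for the gradient descent iterates, a reduction to the worst top singular vector pair, and the Perron–Frobenius theorem. We give a direct proof of their bound whose only tool is the spectral theorem. The limit classifier turns out to be a vote among the training samples, and one inequality shows that no vote has the wrong sign. The same argument covers more general initializations and gives a lower bound. An additional estimate then proves that a filter of size $k$ saves a factor of $2k-1$ in samples as the input dimension grows.

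## 1 Introduction

When many classifiers fit the training set, the test error depends on which of them the optimizer selects, and this choice depends on the architecture. Wu, Póczos and Singh (2019), referred to below as WPS, found an example in which the effect can be computed:

- **Binary classification (Task-Cls).** A position $l\in[d]=\{1,\dots,d\}$ and a label $y\in\{-1,+1\}$ are drawn uniformly and independently. The input is $x=ye_l$, where $e_l$ is the $l$-th standard basis vector.

A single layer classifier (Model-1-Layer) learns nothing about positions it has not seen. Inserting one linear convolutional filter of size $k$ (Model-Conv-$k$) changes this. The main theorem of WPS, their Theorem 4, says that the network then also learns every position at distance less than $k$ from a training position, provided that a certain $k\times k$ matrix is primitive.

Their proof computes both layers at every step by induction in singular vector coordinates, and passes to the limit. It removes the initialization by minimizing over top singular vector pairs. It then invokes the Perron–Frobenius theorem to show that the pair is unique and has a positive filter, and finally traces the supports of the output layer and of the predictions.

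Our proof uses only two facts about the limit weights: they satisfy a pair of linear equations, and they are nonzero. The first equation eliminates the output layer and writes the prediction as a sum of overlaps between shifted copies of the filter. The two equations together force the filter to have one sign. We need no formula for the individual layers, no minimization over singular pairs, and no uniqueness of the top pair.

Our contributions are as follows. (i) We prove the main theorem of WPS from scratch. The complete argument is Appendices A and C. (ii) Their general bound, Theorem 2, follows in a few lines, although our main proof does not need it. (iii) At no extra cost we obtain a lower bound and allow a nonzero initial output layer. (iv) We bound the probability that primitivity fails, which WPS estimated by simulation. As in WPS, statements appear in Section 3 and proofs in the appendix. Results 1–4 carry the same numbers as their counterparts there.

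## 2 Preliminaries

### 2.1 Learning Binary Classifiers

Let $1\le k\le d$. Model-Conv-$k$ has weights $w=(w_1,w_2)\in\mathbb R^k\times\mathbb R^d$ and output
$$f_w(x)=\sum_{i=1}^d w_{2,i}\sum_{j=1}^k w_{1,j}\,x_{i+j-1},$$
where $x_i=0$ for $i>d$. It predicts the sign of $f_w(x)$ and breaks ties with a fair coin. Its error probability on $(x,y)$ is therefore $\bar{\mathcal E}(yf_w(x))$, where
$$\bar{\mathcal E}(z)=\mathbb I\{z<0\}+\tfrac12\,\mathbb I\{z=0\}.$$
The training set $D_{\rm tr}$ consists of $n\ge1$ independent samples from a distribution $\mathcal D$.

Throughout, the initialization $w^0$ is independent of the data, and $w_1^0$ has a density conditionally on $w_2^0$. This includes the setting of WPS, in which $w_1^0\sim\mathcal N(0,b^2I_k)$ and $w_2^0=0$. It also includes uniform initialization on $[-b,b]^{k+d}$.

### 2.2 A Matrix Form for the Network

Define $A_x\in\mathbb R^{d\times k}$ by $(A_x)_{ij}=x_{i+j-1}$, so that $f_w(x)=w_2^TA_xw_1$. Let
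$$M=\frac1n\sum_{(x,y)\in D_{\rm tr}}yA_x,\qquad \sigma=\|M\|.$$
Norms are Euclidean for vectors and spectral for matrices. Like WPS, we assume that $M\neq0$ almost surely, which is automatic in Task-Cls. A *top singular pair* of $M$ is a pair of unit vectors $(u,v)$ with $Mv=\sigma u$ and $M^Tu=\sigma v$.

## 3 Theoretical Analysis

### 3.1 The Extreme Hinge Loss

The theorems of WPS concern the loss $-yf_w(x)$, which they call the extreme hinge loss. Its training average is $-w_2^TMw_1$. Full-batch gradient descent with any step size $\alpha>0$ thus reads
$$w_1^{t+1}=w_1^t+\alpha M^Tw_2^t,\qquad w_2^{t+1}=w_2^t+\alpha Mw_1^t. \tag{1}$$
They define the limit weights and the asymptotic generalization error as
$$w^\infty=\lim_{t\to\infty}\frac{2w^t}{(1+\alpha\sigma)^t},\qquad
\mathcal E^\infty_{\rm Convk}=\mathbb E_{w^0,\,D_{\rm tr},\,(x,y)\sim\mathcal D}\big[\bar{\mathcal E}(yf_{w^\infty}(x))\big].$$

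### 3.2 An Asymptotic Analysis

The following lemma contains everything we use about the dynamics.

**Lemma 1.** *Fix a training set with $M\ne0$. The limit $w^\infty$ exists and satisfies*
$$Mw_1^\infty=\sigma w_2^\infty,\qquad M^Tw_2^\infty=\sigma w_1^\infty. \tag{2}$$
*Moreover, $w_1^\infty\neq0$ almost surely.*

It immediately gives the general bound of WPS.

**Theorem 2.** *Let $UV_1^M$ be the set of top singular pairs of $M$. Then*
$$\mathcal E^\infty_{\rm Convk}\le\mathbb E_{D_{\rm tr},\,(x,y)}\Big[\bar{\mathcal E}\Big(\min_{(u,v)\in UV_1^M}y\,u^TA_xv\Big)\Big].$$

### 3.3 The Result for Task-Cls

#### 3.3.1 Decomposing the generalization error

Let $l_1,\dots,l_n$ be the training positions and let $S_{\rm tr}$ be the set they form. Call a position $l$ *covered* if $|l-l'|<k$ for some $l'\in S_{\rm tr}$. The probability that a uniform test position is uncovered is
$$\rho=\mathbb E_{l\sim\mathcal U[d]}\big[\Pr(\forall l'\in S_{\rm tr},\ |l'-l|\ge k)\big].$$
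In this task $M$ has nonnegative entries.

**Definition 3.** A square matrix with nonnegative entries is *primitive* if one of its positive powers has only positive entries. We write $\Omega$ for the event that $M^TM$ is primitive.

**Theorem 4 (main theorem).** *On Task-Cls, for all $n\ge 1$, $1\le k\le d$ and $\alpha>0$,*
$$\frac\rho2\ \le\ \mathcal E^\infty_{\rm Convk}\ \le\ \Pr(\Omega^c)+\frac\rho2 .$$

The upper bound is Theorem 4 of WPS. The lower bound shows that its second term cannot be improved.

To see the mechanism, place one copy of the limit filter at the test position and another at a training position. Their inner product is the vote of that training sample, and the margin is proportional to the sum of the votes. Distant samples abstain because the two copies do not overlap. On $\Omega$ the filter has one sign, so every nearby sample votes for the correct label.

#### 3.3.2 Comparing with Model-1-Layer

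This part is not needed for Theorem 4. To apply the theorem we have to control $\Pr(\Omega^c)$. It equals zero for $k=1$, since $M^TM$ is then a positive scalar.

**Lemma 5.** *For $2\le k\le d$ and $m=\lfloor(d-k+2)/2\rfloor$,*
$$\Pr(\Omega^c)\le2\exp\big(-m(1-e^{-n/(2d)})^2\big).$$

**Corollary 6.** *Fix $k$, and let $d\to\infty$ with $n/d\to c\in(0,\infty)$. Then*
$$\mathcal E^\infty_{\rm Convk}\to\tfrac12e^{-(2k-1)c}.$$

Now consider Model-1-Layer, $f_w(x)=w^Tx$, with an initialization symmetric about zero. Under the same loss, the weights at training positions tend to $+\infty$ and the others never move. As WPS observe, its error is $\frac12(1-1/d)^n$, which tends to $\frac12e^{-c}$. In this limit, Model-Conv-$k$ therefore reaches any error level in $(0,\frac12)$ with exactly $2k-1$ times fewer samples. WPS derived this factor by treating $\Pr(\Omega^c)$ as negligible, and Lemma 5 justifies that step.

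## 4 Related Work

The closest work is WPS, to whom the model, the task and the upper bounds in Theorems 2 and 4 are due. They also identified positivity of the filter as the reason for generalization, and found the adjacency condition used in Appendix D. We know of no other proof of their theorem. Our contribution is a shorter route to it, built from familiar ideas.

Li, Luo and Lyu (2021) and Stöger and Soltanolkotabi (2021) relate gradient descent on factorized models to the power method. Zhou et al. (2023) solve the dynamics of a linear loss by projecting both layers jointly onto eigenspaces. Lemma 1 takes the same view, using the classical symmetric dilation of a rectangular matrix. Van Rooyen, Menon and Williamson (2015) show that the linear, or unhinged, loss produces a kernel mean classifier. Identity (3) below has this form, with a kernel determined by the learned filter. Inequality (4) is the classical absolute value argument for the sign of a top eigenvector, familiar from proofs of the Perron–Frobenius theorem for symmetric matrices (see Spielman, 2019). We give it in full and use no other part of that theory. The Poisson sampling in Appendix D is also standard (Mitzenmacher and Upfal, 2005).

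Other studies of convolutional bias address different questions. Gunasekar et al. (2018) characterize the limit predictor for full-width filters under the exponential loss. Jagadeesan, Razenshteyn and Gunasekar (2021) study the regularizer induced by bounding the weight norm. Yu, Zhang and Zhu (2019) use the linear loss to analyze a nonlinear network with pooling.

## 5 Conclusion

The generalization bound of WPS follows from the two equations satisfied by the limit weights. One turns the classifier into a local vote, and together they fix the sign of the votes. Like the original, our result concerns limit weights under the extreme hinge loss. Two questions remain outside its scope: (i) the error under the ordinary hinge loss, where training stops once the data are fitted, and (ii) the two control tasks of WPS, where $M$ can have entries of both signs.

## A Proof of Lemma 1

By (1), $w^t=(I+\alpha H)^tw^0$, where
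$$H=\begin{pmatrix}0&M^T\\M&0\end{pmatrix}$$
is symmetric with norm $\sigma$. Every eigenvalue $\lambda\ne\sigma$ of $H$ lies in $[-\sigma,\sigma)$, so it satisfies $|1+\alpha\lambda|<1+\alpha\sigma$. By the spectral theorem, $w^\infty$ exists and is the orthogonal projection of $2w^0$ onto $\ker(H-\sigma I)$. Membership in this kernel is exactly (2).

For a top singular pair $(u,v)$ of $M$, the kernel contains $(v,u)$. Since $v\ne 0$ and $w_1^0$ has a density given $w_2^0$, almost surely $v^Tw_1^0+u^Tw_2^0\ne0$. Hence the projection $w^\infty$ is nonzero. As $w_2^\infty=Mw_1^\infty/\sigma$, this forces $w_1^\infty\ne0$. ∎

## B Proof of Theorem 2

By (2), $\sigma\|w_1^\infty\|^2=(w_2^\infty)^TMw_1^\infty=\sigma\|w_2^\infty\|^2$. So almost surely $(w_2^\infty,w_1^\infty)$ is a positive multiple of a top singular pair. The claim follows because $\bar{\mathcal E}$ is nonincreasing and invariant under positive scaling. ∎

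## C Proof of Theorem 4

Write $v=w_1^\infty$ and $A_l=A_{e_l}$. By Lemma 1 we may assume $v\ne0$.

**The margin is a vote.** We have $M=\frac1n\sum_aA_{l_a}$, and $w_2^\infty=Mv/\sigma$ by (2). The margin on a test point $x=ye_l$ is therefore
$$yf_{w^\infty}(x)=\frac1{n\sigma}\sum_{a=1}^n\langle A_{l_a}v,\;A_lv\rangle. \tag{3}$$
The vector $A_lv$ has entry $v_{l-i+1}$ at each index $i$ in the window $(l-k,\,l]\cap[d]$, and is zero elsewhere. The windows of $l$ and $l'$ meet exactly when $|l-l'|<k$, in which case both contain $\min(l,l')$. Thus (3) is zero if $l$ is uncovered. It is positive if $l$ is covered and all entries of $v$ are positive.

**On $\Omega$ the filter has one sign.** Choose $r\ge1$ such that all entries of $C=(M^TM/\sigma^2)^r$ are positive. We have $\|C\|=1$, and $Cv=v$ by (2). Hence
$$\sum_{i,j}C_{ij}\,|v_i|\,|v_j|\ \le\ \|v\|^2\ =\ \sum_{i,j}C_{ij}\,v_iv_j, \tag{4}$$
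so no product $v_iv_j$ is negative. Replacing $v$ by $-v$ leaves (3) unchanged, so we may assume $v\ge0$. Then all entries of $v=Cv$ are positive.

**Averaging.** The error is $\frac12$ at every uncovered position. At a covered position it is $0$ on $\Omega$ and at most $1$ otherwise. Thus, almost surely,
$$0\ \le\ \bar{\mathcal E}\big(yf_{w^\infty}(x)\big)-\tfrac12\,\mathbb I\{l\text{ is uncovered}\}\ \le\ \mathbb I\{\Omega^c\}.$$
Taking expectations proves both bounds. ∎

## D Proof of Lemma 5

We first reprove the adjacency condition of WPS (their Lemma 5). The entry $M_{ij}$ is positive exactly when $i+j-1\in S_{\rm tr}$. Suppose that $s-1,s\in S_{\rm tr}$ for some $s\ge k$. For each $1\le j<k$, row $s-j$ of $M$ is then positive in columns $j$ and $j+1$. So $M^TM$ is positive on its diagonal and on both neighboring diagonals. All entries of $(M^TM)^{k-1}$ are therefore positive, and $\Omega$ holds.

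Fix $m$ disjoint pairs of consecutive positions in $\{k-1,\dots,d\}$. Let $q_n$ be the probability that none of these pairs has both positions seen in $n$ draws. Then $\Pr(\Omega^c)\le q_n$, and $q_n$ is nonincreasing in $n$.

Now make $N\sim\mathrm{Poisson}(n/2)$ draws. Each position is seen independently with probability $p=1-e^{-n/(2d)}$, and $\Pr(N\le n)\ge\frac12$ by Markov's inequality. Therefore
$$\tfrac12q_n\le\mathbb E[q_N]=(1-p^2)^m\le e^{-mp^2}.\qquad∎$$

## E Proof of Corollary 6

Apart from at most $2k-2$ positions near the boundary, each $l$ has exactly $2k-1$ positions at distance less than $k$. For $d\ge2k$ this gives
$$\Big|\rho-\Big(1-\frac{2k-1}d\Big)^n\Big|\le\frac{2k-2}d,$$
so $\rho\to e^{-(2k-1)c}$. For $k=1$ we have $\Pr(\Omega^c)=0$. For $k\ge2$, Lemma 5 gives $\Pr(\Omega^c)\to0$, because $m\to\infty$ and $1-e^{-n/(2d)}\to1-e^{-c/2}>0$. The two bounds of Theorem 4 thus have the same limit, $\frac12e^{-(2k-1)c}$. ∎
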